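# Entropy Production and the Sample Size of $l_1$-Minimization with Markov Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the recovery of an $s$-sparse vector in $\mathbb R^n$ from $N$ linear measurements taken along one trajectory of a Markov chain. We assume that, given the present state, the next input is subgaussian about its mean and has covariance at least the identity. We assume no mixing and no bound on the drift or the stationary covariance. For a stationary chain with entropy production rate $\Delta$, order $s\log(en/s)+\sqrt{s\Delta}$ samples suffice for stable recovery by $l_1$-minimization, at any fixed confidence level. For a reversible chain started at relative entropy $H$ from equilibrium, order $s\log(en/s)+(sH)^{1/3}$ samples suffice. If $s\ge2$ and the second term is at most $n$, each order is optimal for $l_1$-minimization in the worst case over such chains. Under conditionally $\sigma$-subgaussian noise, which may feed back into the input, a convex program built from differenced inputs has squared error of order $\sigma^2(s\log(en/s)+\sqrt{s\Delta})/N$ once $N$ exceeds the first bound.**

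***Index Terms*— Sparse regression, Compressive sensing, Input shaping, Markov chains, Time reversal, Entropy production.**

## I. INTRODUCTION

Suppose that pairs $(X_t,Y_t)$ satisfy $Y_t=AX_t+\text{noise}$, where $A$ has sparse rows and the inputs come from a Markov chain. For independent isotropic subgaussian inputs, $l_1$-minimization recovers an $s$-sparse row from order $s\log(en/s)$ samples [3]. Borkar, Dwaracherla and Sahasrabudhe [1] proposed to shape Markov inputs by averaging, so that they resemble such a design. Their analysis uses concentration for geometrically ergodic chains [2]. This raises a basic question: which property of a chain determines how many samples $l_1$-minimization needs?

The standard guarantees for dependent data involve spectral densities [4] or mixing coefficients [5], and they deteriorate as the chain slows down. Guarantees without mixing are known for least squares with more samples than unknowns [6], for random perturbations of bounded inputs [7], for unit-root and cointegrated linear processes [8], [9], and for Gaussian Glauber dynamics [10], [11].

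We treat all Markov inputs whose steps are subgaussian and non-degenerate, on a general state space and with an arbitrary drift. Each state supplies one input vector, whereas in [1] a scalar chain fills the matrix entry by entry. For stationary chains in this class, the worst-case sample size of $l_1$-minimization has order
$$s\log(en/s)+\sqrt{s\Delta},\qquad 2\le s\le n,\quad \Delta\le n^2/s .$$
Here $\Delta$ bounds the entropy production rate, which is the relative entropy per step between the trajectory and its time reversal [12]. Thus a stationary reversible chain in the class needs no more samples, in order, than independent Gaussian inputs, however slowly it mixes. The lower bound is attained by a chain that mixes exactly in two steps. The same proof determines the cost of starting a reversible chain away from equilibrium.

Our shaping subtracts the input observed two steps earlier. The result is the difference of a forward and a backward residual, as in the decomposition of Lyons and Zheng [13] and its discrete form [14]. Irreversibility bounds the total energy of the abnormally large backward columns. The main step is to approximate the shaped design by a small family of adapted processes, without paying a factor $\log n$ for locating these columns.

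That step builds on Maurey's sampling argument as used by Oliveira [15], on random rounding [16], and on sequential covers [17]. The conditional small-ball argument follows [6]. Differenced regressors are classical instruments in econometrics [18].

## II. BASIC SET-UP

Let $(V_t)_{t\ge1}$ be a Markov chain with respect to a filtration $(\mathcal F_t)$, with kernel $P$ on a standard Borel space. The inputs are $X_t=\varphi(V_t)\in\mathbb R^n$ for a measurable $\varphi$. The rows of $A$ can be estimated separately, so we fix one row $a$ and observe
$$Y_t=\langle a,X_t\rangle+\xi_t,\qquad t=1,\dots,N .$$
Let $X$ be the matrix with rows $X_t$, so that $Y=Xa+\xi$.

*Definition 2.1 (Regular steps):* The input is $K$-regular if, for every state $x$, the mean $\bar\varphi(x)=\int\varphi(y)P(x,dy)$ exists and, for every $\theta\in\mathbb R^n$,
$$\int e^{\langle\theta,\varphi(y)-\bar\varphi(x)\rangle}P(x,dy)\le e^{K^2\|\theta\|^2/2},\qquad \int\langle\theta,\varphi(y)-\bar\varphi(x)\rangle^2P(x,dy)\ge\|\theta\|^2 .$$

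Necessarily $K\ge1$. For example, $X_{t+1}=F(X_t)+\zeta_{t+1}$ with independent standard Gaussian $\zeta_t$ is $1$-regular for every measurable $F$.

*Definition 2.2 (Irreversibility):* Let $\mathbb P_\nu$ be the law of $N$ successive states of the chain with kernel $P$ and initial law $\nu$. The sample has irreversibility at most $\Delta$ if, for some $\nu$,
$$\mathrm{KL}\big(\mathrm{Law}(V_N,\dots,V_1)\,\big\|\,\mathbb P_\nu\big)\le N\Delta. \tag{1}$$

There are two main cases.

1) *Stationary chains.* If $V_1$ has an invariant law $\pi$, the entropy production rate is
$$\Delta=\mathrm{KL}\big(\pi(dx)P(x,dy)\,\big\|\,\pi(dy)P(y,dx)\big).$$
The reversed path is also a stationary Markov chain. By the chain rule, the left side of (1) with $\nu=\pi$ equals $(N-1)\Delta$. The rate vanishes exactly when the chain is reversible.

2) *Reversible chains out of equilibrium.* Let $P$ be reversible for $\pi$, and let $V_1\sim\mu$ with $H=\mathrm{KL}(\mu\|\pi)$. Since $\mathbb P_\pi$ is invariant under reversal, (1) holds with $\Delta=H/N$.

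We call the noise *$\sigma$-subgaussian*, with $\sigma>0$, if $\xi_t$ is $\mathcal F_{t+1}$-measurable and $E[e^{\theta\xi_t}\mid\mathcal F_t]\le e^{\sigma^2\theta^2/2}$ for all real $\theta$. It may influence later inputs, as happens when $Y_t$ is a coordinate of $X_{t+1}$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $W^j$ for column $j$ of a matrix $W$. The $l_1$ distance from $a$ to the $s$-sparse vectors is $e_s(a)$.

## III. COMPRESSIVE SENSING APPROACH

For bounded noise we use the usual program
$$\text{minimize }\|z\|_1\quad\text{subject to }\|Y-Xz\|\le\eta. \tag{2}$$
Shaping enters only its analysis. For stochastic noise, shaping is part of the estimator.

> **Algorithm 1** Sparse regression with two-step shaping
>
> **Given:** samples $(X_t,Y_t)_{t\le N}$ and $\lambda>0$.
>
> - Form the matrix $Z$ with rows $Z_t=X_t-X_{t-2}$, where $X_{-1}=X_0=0$.
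> - Solve
> $$\text{minimize }\ \lambda\|z\|_1-\langle Zz,\,Y-Xz\rangle\quad\text{subject to }\ \|Z^T(Y-Xz)\|_\infty\le\lambda. \tag{3}$$
>
> **Output:** any minimizer $\hat a$.

Lemma 3.6 shows that (3) is a convex quadratic program and has a solution.

### A. Main result

*Theorem 3.1:* For every $K$ there is a constant $C=C(K)$ with the following property. Let the input be $K$-regular, with irreversibility at most $\Delta$. Let $1\le s\le n$ and $0<\epsilon\le1/2$, put
$$D=s\log(en/s)+\sqrt{s\Delta/\epsilon}+\log(1/\epsilon),$$
and suppose that $N\ge CD$.

(i) With probability at least $1-\epsilon$, simultaneously for all $a,Y,\eta$ with $\|Y-Xa\|\le\eta$, every solution $\hat a$ of (2) satisfies
$$\|\hat a-a\|\le \frac{e_s(a)}{\sqrt s}+\frac{C\eta}{\sqrt N}.$$

(ii) If the noise is $\sigma$-subgaussian and $\lambda\ge C\sigma\sqrt{ND/s}$, then with probability at least $1-\epsilon$ the output of Algorithm 1 satisfies
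$$\|\hat a-a\|\le \frac{2e_s(a)}{\sqrt s}+\frac{C\lambda\sqrt s}{N}.$$
For $s$-sparse $a$ and the smallest permitted $\lambda$, this bound is $C^2\sigma\sqrt{D/N}$.

*Corollary 3.2:* Let the input be $K$-regular and reversible, started at relative entropy $H$ from equilibrium. Both conclusions of Theorem 3.1 hold, with $\Delta=H/N$, whenever
$$N\ge C'(K)\big(s\log(en/s)+(sH/\epsilon)^{1/3}+\log(1/\epsilon)\big).$$

*Proof:* Under this condition, $\sqrt{sH/(N\epsilon)}\le N/(C')^{3/2}$. Hence $N\ge CD$ if $C'$ is large enough. ∎

*Remark:* For a stationary reversible chain and fixed $\epsilon$, the squared error in (ii) is $O(\sigma^2s\log(en/s)/N)$. This is the minimax order for independent Gaussian inputs [19], which belong to the class.

The rest of this section proves Theorem 3.1. We use throughout that
$$D\ge s,\qquad D\ge\log n,\qquad D\ge1+\log(1/\epsilon),\qquad e^{-3D}\le\epsilon/20 .$$
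We take $C\ge6$, so that $N\ge6D$.

### B. Time reversal

For $3\le t\le N$, define the forward and backward residuals
$$\zeta_t=X_t-\bar\varphi(V_{t-1}),\qquad b_t=X_{t-2}-\bar\varphi(V_{t-1}).$$
Let $\zeta$ and $b$ be the matrices with these rows, and let $Z'$ be $Z$ without its first two rows. The drift cancels:
$$Z'=\zeta-b .$$
Note that $b_t$ is $\mathcal F_{t-1}$-measurable. Set
$$\tau=8K^2N,\qquad U=\frac{5\tau D^2}{s},\qquad \Psi=\sum_{j:\ \|b^j\|^2>\tau}\|b^j\|^2 .$$

*Lemma 3.3:* The event $\mathcal G=\{\max_j\|\zeta^j\|^2\le\tau,\ \Psi\le U\}$ has probability at least $1-\epsilon/2-e^{-3D}$.

*Proof:* Suppose a random matrix $W$ with at most $N$ rows satisfies
$$Ee^{\langle\Theta,W\rangle}\le e^{K^2\|\Theta\|_F^2/2}\quad\text{for all matrices }\Theta. \tag{4}$$
Let $J$ be a set of columns, and let $\Gamma$ have independent standard Gaussian entries in these columns and zeros elsewhere. Averaging (4) over $\Theta=\Gamma/(\sqrt2K)$ gives
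$$E\exp\Big(\frac1{4K^2}\sum_{j\in J}\|W^j\|^2\Big)\le Ee^{\|\Gamma\|_F^2/4}\le2^{N|J|/2}. \tag{5}$$

The matrix $\zeta$ satisfies (4), by successive conditioning. Therefore
$$\Pr\big(\max_j\|\zeta^j\|^2>\tau\big)\le n2^{N/2}e^{-2N}\le e^{-3D}.$$

Now write $V'_i=V_{N+1-i}$. The rows of $b$, in reverse order, are $\varphi(V'_{i+1})-\bar\varphi(V'_i)$ for $2\le i\le N-1$. Hence $b$ satisfies (4) when $V'$ is given the law $\mathbb P_\nu$ from (1).

If $J$ is the set of columns counted in $\Psi$, then $\Psi\ge\tau|J|$, and so $\Psi/(8K^2)\le\Psi/(4K^2)-N|J|$. Summing (5) over all possible $J$ yields
$$E_\nu e^{\Psi/(8K^2)}\le\big(1+2^{N/2}e^{-N}\big)^n\le(1+1/n)^n\le e .$$
Put $x=ND^2/s$, so that $x\ge N\Delta/\epsilon$ and $x\ge D$. By Markov's inequality, $\alpha_0:=\mathbb P_\nu(\Psi>U)\le e^{1-5x}$.

Let $\alpha$ be the true probability that $\Psi>U$. By data processing and the inequality $(1-\alpha)\log(1-\alpha)\ge-\alpha$,
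$$N\Delta\ge\alpha\big(\log(\alpha/\alpha_0)-1\big).$$
If $\alpha>\epsilon/2$, the bracket is at least $5x-2-\log(2/\epsilon)>5x-3D\ge2x$. Then $N\Delta>\epsilon x\ge N\Delta$, a contradiction. ∎

### C. An adapted net

The large columns of $b$ depend on the trajectory. A union bound over their positions would introduce a logarithm into the term $\sqrt{s\Delta}$. We avoid it by naming columns in the order in which they become large.

*Lemma 3.4:* For each integer $\gamma\ge1$ there is a family $\mathcal N$, with a deterministic index set of size at most $e^{23\gamma D}$, of pairs $(w,f)$ with the following properties.

(a) The vector $w\in\mathbb R^n$ is deterministic, $f=(f_t)_{3\le t\le N}$ is a real process, and $f_t-\langle\zeta_t,w\rangle$ is $\mathcal F_{t-1}$-measurable.

(b) For each outcome in $\mathcal G$ and each $v$ with $\|v\|_1\le1$, there is a probability distribution on $\mathcal N$, with expectation $\hat E$, such that
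$$\hat Ew=v,\qquad \hat Ef=Z'v,\qquad \hat E\|f-Z'v\|^2\le\frac{400K^2N}{\gamma s}.$$

*Proof:* Choose $d=2^r$ with $\gamma D\le d<2\gamma D$, and put $\tau'=\max(\tau,U/d^3)$.

1) *Levels.* Let $S_{tj}=\sum_{3\le u\le t}b_{uj}^2$. Call the position $(t,j)$ ordinary if $S_{tj}\le\tau'$. Otherwise, its level is the least $k\ge0$ with $S_{tj}>4^{-k}U/d$. Levels are at most $r$, because $4^{-r}U/d\le\tau'$.

Let $b^*$ be $b$ with all non-ordinary entries replaced by zero. Its columns have squared norm at most $\tau'$.

For each $k$, give the labels $1,2,\dots$ to columns in the order in which they first have a position of level $k$, breaking ties by index. Define $b_t^{(k)}\in\mathbb R^{4^kd}$ as follows. Its coordinate $i$ is $b_{tj}$ if column $j$ has received label $i$ by time $t$ and $(t,j)$ has level $k$. Otherwise that coordinate is zero. The vectors $b_t^*$ and $b_t^{(k)}$ are all $\mathcal F_{t-1}$-measurable.

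A column labelled at level $k$ contributes more than $4^{-k}U/d$ to $\Psi$. On $\mathcal G$, therefore, at most $4^kd$ labels are used at level $k$, and no entry of $b$ is lost. Also, on $\mathcal G$ we have $\|b^{(0)}\|_F^2\le U$. For $k\ge1$, each column of $b^{(k)}$ has squared norm at most $4^{1-k}U/d$.

2) *The family.* Let $\Lambda(m,q)=\{y\in\mathbb Z^m:\|y\|_1\le q\}$. Splitting $y$ into positive and negative parts shows that
$$|\Lambda(m,q)|\le\binom{2m+q}{q}\le\big(e(2m/q+1)\big)^q .$$
Index $\mathcal N$ by all choices of
$$w\in\frac{\Lambda(n,\gamma s)}{\gamma s},\qquad w^{(0)}\in\frac{\Lambda(d,2d)}{d},\qquad w^{(k)}\in\frac{\Lambda(4^kd,\,2^{-k}d)}{2^{-k}d}\quad(1\le k\le r),$$
and set
$$f=(\zeta-b^*)w-\sum_{k=0}^rb^{(k)}w^{(k)} .$$
Property (a) holds by construction. Moreover,
$$\log|\mathcal N|\le\gamma s\log\frac{3en}{s}+d\log16+d\sum_{k\ge1}2^{-k}\log(3e\,8^k)\le3\gamma D+10d\le23\gamma D .$$

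3) *Unbiased approximation.* Fix an outcome in $\mathcal G$ and $v$ with $\|v\|_1\le1$. Set $v_i^{(k)}=v_j$ if column $j$ has label $i$ at level $k$, and $v_i^{(k)}=0$ if that label is unused. Then $\|v^{(k)}\|_1\le1$ and
$$Z'v=(\zeta-b^*)v-\sum_{k=0}^rb^{(k)}v^{(k)} .$$

For a vector $y$ with $\|y\|_1\le1$, draw $q$ independent vectors, each equal to $\mathrm{sign}(y_i)$ times the $i$th basis vector with probability $|y_i|$, and to zero otherwise. Their average $\hat y$ lies in $\Lambda(\dim y,q)/q$ and has mean $y$. For any matrix $W$,
$$\hat E\|W(\hat y-y)\|^2\le\max_i\|W^i\|^2/q .$$
Obtain $w$ from $v$ in this way with $q=\gamma s$. For $k\ge1$, obtain $w^{(k)}$ from $v^{(k)}$ with $q=2^{-k}d$.

Obtain $w^{(0)}$ by rounding each coordinate of $v^{(0)}$, independently and without bias, to an adjacent multiple of $1/d$. Then $\|w^{(0)}\|_1\le2$, and each coordinate has variance at most $1/(4d^2)$.

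Make all these choices independently. The means are as claimed, and the variances add:
$$\hat E\|f-Z'v\|^2\le\frac{4\tau'}{\gamma s}+\frac{U}{4d^2}+\sum_{k\ge1}\frac{4^{1-k}U/d}{2^{-k}d}\le\frac{4\tau}{\gamma s}+\frac{9U}{d^2}\le\frac{49\tau}{\gamma s}.$$
Since $49\tau\le400K^2N$, this proves (b). ∎

### D. Reconstruction

Fix the constants
$$p=\frac1{512K^4},\qquad\kappa=\frac p8,\qquad\gamma=\Big\lceil\frac{72\cdot400K^2}{\kappa}\Big\rceil .$$
With this choice, Lemma 3.4(b) gives
$$\hat E\|f\|^2\le\|Z'v\|^2+\frac{\kappa N}{72s}. \tag{6}$$

*Proposition 3.5:* Suppose that $N\ge416\gamma D/p$.

(a) Outside an event of probability at most $\epsilon/2+2e^{-3D}$,
$$\|Zv\|^2\ge\tfrac12\kappa N\|v\|^2\quad\text{whenever }\|v\|_1\le6\sqrt s\,\|v\|. \tag{7}$$

(b) Suppose also that the noise is $\sigma$-subgaussian and $\lambda\ge3\sigma\sqrt{26\gamma ND/s}$. Outside a further event of probability at most $5e^{-3D}$,
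$$\langle\xi,Zv\rangle\le\tfrac14\|Zv\|^2+\tfrac\lambda2\|v\|_1+\frac{\lambda^2s}{N}\quad\text{for all }v. \tag{8}$$

*Proof:* (a) Fix $(w,f)\in\mathcal N$ with $w\ne0$. Given $\mathcal F_{t-1}$, we have $f_t/\|w\|=x+\beta$, where $\beta$ is constant, $Ex=0$, $Ex^2\ge1$ and $Ex^4\le16K^4$. Consequently,
$$E(x+\beta)^2\ge1+\beta^2,\qquad E(x+\beta)^4\le128K^4(1+\beta^2)^2 .$$
The Paley–Zygmund inequality gives $\Pr(f_t^2\ge\|w\|^2/2\mid\mathcal F_{t-1})\ge p$.

The number of times $t$ at which this happens stochastically dominates a binomial variable with parameters $N-2\ge N/2$ and $p$. By Chernoff's bound, $\|f\|^2\ge\kappa N\|w\|^2$ except with probability $e^{-pN/16}$. This therefore holds for all members of $\mathcal N$, except with probability $e^{23\gamma D-pN/16}\le e^{-3D}$.

Suppose that it does and that $\mathcal G$ occurs. For $\|v\|_1=1$, (6) and Jensen's inequality give
$$\|Z'v\|^2+\frac{\kappa N}{72s}\ge\kappa N\,\hat E\|w\|^2\ge\kappa N\|v\|^2 .$$
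If $v$ also lies in the cone in (7), then $\|v\|^2\ge1/(36s)$. Now (7) follows by homogeneity and $\|Zv\|\ge\|Z'v\|$.

(b) Put $h=26\gamma D$, $\lambda_0=\sigma\sqrt{Nh/s}$ and $\theta=h/\lambda_0$. Let $\xi'=(\xi_t)_{t\ge3}$. Each $f_t$ is $\mathcal F_t$-measurable, so
$$E\exp\big(\theta\langle\xi',f\rangle-\theta^2\sigma^2\|f\|^2/2\big)\le1 .$$
By Markov's inequality and a union bound, except with probability $e^{-3D}$ every member of $\mathcal N$ satisfies
$$\langle\xi',f\rangle\le\frac{\theta\sigma^2}2\|f\|^2+\frac h\theta=\frac{\lambda_0s}{2N}\|f\|^2+\lambda_0 .$$
On $\mathcal G$, averaging and using (6) shows that for $\|v\|_1\le1$,
$$\langle\xi',Z'v\rangle\le\frac{\lambda_0s}{2N}\|Z'v\|^2+\frac32\lambda_0 .$$
For general $v$, apply this to $v/\rho$ with $\rho=\|v\|_1+2\lambda_0s/N$. We get
$$\langle\xi',Z'v\rangle\le\tfrac14\|Z'v\|^2+\tfrac32\lambda_0\|v\|_1+\frac{3\lambda_0^2s}N .$$

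For $t=1,2$, use $\xi_t(Zv)_t\le\frac14(Zv)_t^2+\xi_t^2$. Except with probability $4e^{-h}\le4e^{-3D}$, we have $\xi_1^2+\xi_2^2\le4\sigma^2h=4\lambda_0^2s/N$. Adding these bounds and using $\lambda\ge3\lambda_0$ proves (8). ∎

*Lemma 3.6:* For every $v$,
$$\langle Zv,Xv\rangle\ge\tfrac12\|Zv\|^2. \tag{9}$$
Program (3) is convex and has a solution. Every solution satisfies
$$Z^T(Y-X\hat a)\in\lambda\,\partial\|\hat a\|_1 . \tag{10}$$

*Proof:* Put $u=Xv$ and $u_{-1}=u_0=0$. Telescoping gives
$$\sum_{t=1}^N(u_t-u_{t-2})u_t=\frac12\sum_{t=1}^N(u_t-u_{t-2})^2+\frac12\big(u_{N-1}^2+u_N^2\big).$$
This proves (9), and hence convexity.

By Hölder's inequality, the objective of (3) is nonnegative on the feasible set. A point is feasible with value zero exactly when it satisfies (10). It remains to find one such point.

Let $T(z)=Z^T(Xz-Y)$, and let $\mathcal B$ be a closed $l_1$ ball about the origin of radius larger than $\|Y\|^2/(2\lambda)$. The map
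$$z\mapsto\arg\min_{y\in\mathcal B}\big\{\lambda\|y\|_1+\langle T(z),y\rangle+\tfrac12\|y-z\|^2\big\}$$
is continuous on $\mathcal B$, so it has a fixed point $z$ by Brouwer's theorem. This $z$ minimizes $\lambda\|y\|_1+\langle T(z),y\rangle$ over $\mathcal B$. Comparing with $y=0$ and using (9),
$$\lambda\|z\|_1\le\langle Zz,Y\rangle-\tfrac12\|Zz\|^2\le\tfrac12\|Y\|^2 .$$
Thus $z$ is interior to $\mathcal B$, and its optimality condition is (10). ∎

*Proof of Theorem 3.1:* Take $C$ large enough for Proposition 3.5 to apply. Its exceptional events have total probability at most $\epsilon/2+7e^{-3D}<\epsilon$, and we work outside them. Put $v=\hat a-a$. Splitting the coordinates according to the $s$ largest entries of $a$ in absolute value gives
$$\|\hat a\|_1-\|a\|_1\ge\|v\|_1-2\sqrt s\,\|v\|-2e_s(a). \tag{11}$$

(i) The left side of (11) is at most zero. If $\sqrt s\,\|v\|\le e_s(a)$, we are done. Otherwise $\|v\|_1\le4\sqrt s\,\|v\|$, and (7) gives
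$$\sqrt{\kappa N/2}\,\|v\|\le\|Zv\|\le2\|Xv\|\le4\eta .$$

(ii) By (10), $\langle Zv,\xi-Xv\rangle\ge\lambda(\|\hat a\|_1-\|a\|_1)$. Combining this with (8), (9) and (11),
$$\tfrac14\|Zv\|^2+\tfrac\lambda2\|v\|_1\le2\lambda\sqrt s\,\|v\|+2\lambda e_s(a)+\frac{\lambda^2s}N .$$
If $\sqrt s\,\|v\|\le2e_s(a)+\lambda s/N$, we are done. Otherwise the right side is at most $3\lambda\sqrt s\,\|v\|$. Then $\|v\|_1\le6\sqrt s\,\|v\|$ and $\|Zv\|^2\le12\lambda\sqrt s\,\|v\|$. By (7), $\|v\|\le24\lambda\sqrt s/(\kappa N)$. ∎

## IV. EXAMPLES AND LOWER BOUNDS

### A. Slowly mixing inputs

The stationary chain $X_{t+1}=BX_t+\zeta_{t+1}$, with standard Gaussian noise and $B$ symmetric of norm less than one, has $K=1$ and $\Delta=0$. Its mixing time and the condition number of its covariance can be arbitrarily large.

For a nonlinear example, let $\pi\propto e^{-\psi}$ be any probability density with $\psi\in C^2$ and $\|\nabla^2\psi\|\le1/3$. Any bounded Hessian can be brought to this size by rescaling. The proximal sampler [20] moves from $x$ by drawing $y\sim N(x,\frac32I)$, and then drawing $x'$ with density proportional to $\exp(-\psi(x')-\|x'-y\|^2/3)$. It is reversible for $\pi$.

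The last potential has Hessian between $I/3$ and $I$. By the Cramér–Rao, Brascamp–Lieb and Bakry–Émery inequalities, $x'$ given $y$ has covariance between $I$ and $3I$ and is subgaussian with variance proxy $3$. The Jacobian of its mean is $2/3$ times its covariance, so the mean is $2$-Lipschitz in $y$. By Gaussian concentration, the randomness of $y$ adds at most $6$ to the variance proxy. Hence $K=3$, and Corollary 3.2 applies whatever the number and depth of the wells of $\psi$.

### B. Inputs that no aggregation can repair

Say that $X$ *defeats $l_1$ at order $s$* if, for every choice of weights $\omega\in(0,\infty)^n$, there are an $s$-sparse $a$ and a vector $z$ with
$$Xz=Xa,\qquad\sum_j\omega_j|z_j|<\sum_j\omega_j|a_j| .$$
This property passes from $X$ to $\Gamma X$ for every matrix $\Gamma$. It therefore rules out uniform recovery after any linear aggregation of the samples, with any weights computed from the inputs. Related obstructions for independent ill-conditioned designs appear in [21].

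*Lemma 4.1:* Let $q\ge1$, $m\ge500q$, $N\le m/100$ and $M^2=4m/q$. Let $G,W,W'$ be independent standard Gaussian $N\times m$ matrices. With probability at least $0.999$, every matrix containing the blocks $MG+W$ and $-MG+W'$ as disjoint sets of columns defeats $l_1$ at order $2q$.

*Proof:* Fix $I\subset\{1,\dots,m\}$ with $|I|=q$. A standard Gaussian $N\times(m-q)$ matrix has $N$th singular value at least $\sqrt{m-q}-\sqrt N-t$, except with probability $e^{-t^2/2}$ [3, Theorem 9.26]. A standard Gaussian vector in $\mathbb R^N$ has norm at most $\sqrt N+t$, with the same exceptional probability. Taking $t=\sqrt m/4$ gives
$$\sigma_N\big((MG+W)_{I^c}\big)\ge\frac{M\sqrt m}2,\qquad\Big\|\sum_{i\in I}\big(W^i+(W')^i\big)\Big\|\le\frac{\sqrt{2qm}}2 .$$
Since $\binom mq\le e^{m/64}$, both bounds hold for all $I$, except with probability $2e^{-m/64}<0.001$.

Now let $\omega$ be given, and pair the $i$th columns of the two blocks. Let $I$ index the $q$ pairs of largest total weight, and let $a$ be the indicator of these $2q$ columns. Write $\Omega=\sum_j\omega_j|a_j|$. The terms in $G$ cancel, so $Xa=\sum_{i\in I}(W^i+(W')^i)$.

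By the two bounds, $Xz=Xa$ has a solution supported on the columns $I^c$ of the first block, with $\|z\|\le\sqrt{2q}/M$. Hence $\|z\|_1\le\sqrt{2qm}/M=q/\sqrt2$. Each of these columns has weight at most $\Omega/q$, so the weighted norm of $z$ is at most $\Omega/\sqrt2$. ∎

*Theorem 4.2:* Let $2\le s\le n$ and $L\le n$. Suppose that $L\ge1500s$ and $N\le L/600$. In each of the following classes there is an input for which $X$ defeats $l_1$ at order $s$ with probability at least $0.9$:

(a) stationary $1$-regular linear Gaussian chains that mix exactly in two steps and have entropy production rate at most $L^2/s$;

(b) reversible $\sqrt2$-regular chains started at relative entropy at most $L^3/s$ from equilibrium.

*Proof:* Put $q=\lfloor s/2\rfloor\ge s/3$, $m=\lfloor L/5\rfloor$ and $M^2=4m/q$. The hypotheses of Lemma 4.1 hold, and $3m\le n$.

(a) Let $G_t,W_t,W'_t$ be independent standard Gaussian vectors in $\mathbb R^m$. Set
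$$X_t=\big(G_t,\ MG_{t-1}+W_t,\ -MG_{t-1}+W'_t\big),$$
padded with $n-3m$ independent standard Gaussian coordinates. This is a stationary chain $X_{t+1}=BX_t+\zeta_{t+1}$ with standard Gaussian noise and $B^2=0$, so it mixes exactly in two steps.

The expected logarithms of the stationary density cancel in the entropy production rate, leaving
$$\Delta=\tfrac12E\big(\|X_1-BX_2\|^2-\|X_2-BX_1\|^2\big)=2mM^2=\frac{8m^2}q\le\frac{L^2}s .$$
Lemma 4.1 applies directly.

(b) By Fubini's theorem and Markov's inequality, the conclusion of Lemma 4.1 has conditional probability at least $0.99$ for a set of values of $G$ of probability at least $0.9$. All rows of $G$ have norm at most $2\sqrt m$, except with probability $Ne^{-m/2}$. Fix a value of $G$ with both properties, with rows $g_1,\dots,g_N$. Put
$$c_i=(Mg_i,-Mg_i,0)\in\mathbb R^n,\qquad R^2=32mM^2,$$
so that $\|c_i-c_j\|\le R$ for all $i,j$.

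Define $\varrho$ by $(1-\varrho)/\varrho=e^{R^2}$. Let $i_t$ start at $1$. From $i$, it moves to $\min(i+1,N)$ with probability $1-\varrho$ and to $\max(i-1,1)$ with probability $\varrho$. Let $x_t$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of $(i_t)$. Set $V_t=(i_t,x_t)$ and $X_t=c_{i_t}+x_t$.

This chain is reversible, with equilibrium weights proportional to $e^{iR^2}$. Its initial relative entropy is
$$\log\sum_{i=0}^{N-1}e^{iR^2}\le NR^2\le\frac{1.28\,m^3}q\le\frac{L^3}s .$$

For a Bernoulli variable $\beta$ with mean $\varrho$, the Kearns–Saul inequality [22] states that
$$Ee^{u(\beta-\varrho)}\le\exp\Big(\frac{(1-2\varrho)u^2}{4\log((1-\varrho)/\varrho)}\Big)\quad\text{for all real }u.$$
The right side is at most $e^{u^2/(4R^2)}$. The jump of $c_{i_t}$ therefore adds at most $1/2$ to the variance proxy of the Gaussian part, and the input is $\sqrt2$-regular.

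Finally, $i_t=t$ for all $t\le N$ with probability at least $1-Ne^{-R^2}\ge0.99$. Given this event, $X$ defeats $l_1$ with probability at least $0.99$. ∎

### C. The worst-case sample size

Fix $K\ge\sqrt2$. For a class of inputs, consider the least $N$ such that, for each input in the class, program (2) with $\eta=0$ recovers all $s$-sparse vectors with probability at least $1/2$. Denote it by $N_{\rm stat}$ for stationary $K$-regular chains with entropy production rate at most $\Delta$. Denote it by $N_{\rm rev}$ for reversible $K$-regular chains with initial relative entropy at most $H$.

*Corollary 4.3:* For $2\le s\le n$, $\Delta\le n^2/s$ and $H\le n^3/s$,
$$N_{\rm stat}\asymp s\log(en/s)+\sqrt{s\Delta},\qquad N_{\rm rev}\asymp s\log(en/s)+(sH)^{1/3},$$
with constants depending only on $K$.

*Proof:* The upper bounds are Theorem 3.1(i) and Corollary 3.2 with $\epsilon=1/2$.

Any matrix that recovers all $s$-sparse vectors by $l_1$-minimization has at least $s$ rows. It also has at least $q\log(n/(4q))/\log9$ rows, where $q=\lfloor s/2\rfloor$ [3, Theorem 10.11]. Together these give a lower bound of order $s\log(en/s)$.

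Let $L\le n$ be the second term in either formula. If $L<1500s$, it is absorbed by the first term. Otherwise Theorem 4.2 gives the lower bound $L/600$. ∎

## V. CONCLUDING REMARKS

For Markov inputs with subgaussian, non-degenerate steps, a bound on irreversibility controls the sample size of $l_1$-minimization without any mixing. Fast mixing alone does not control it. The rapidly mixing example in Theorem 4.2 has an ill-conditioned stationary covariance, so it does not conflict with results that assume isotropy, such as [1].

The lower bounds concern $l_1$-minimization and are not information-theoretic. In both examples $X$ has a density, so exhaustive search recovers $s$-sparse vectors from $2s$ noiseless samples. We have not determined whether another polynomial-time method can avoid the term $\sqrt{s\Delta}$, or whether that term is optimal in the error bound of Theorem 3.1(ii). Heavy-tailed steps, such as those simulated in [1], are not covered.
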